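# SADDLE POINTS THAT ATTRACT THE LP METHOD FOR MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

The first stage of the minimax algorithm of Hald and Madsen is a descent method which solves linear programs in a box of adaptive size. We ask whether it avoids non-degenerate saddle points, and find that the answer depends on the number $p$ of *positive* eigenvalues of the reduced Hessian. If $p\le1$ and the active gradients are in general position, then a run started at random within distance $r$, with an initial box proportional to $r$, escapes with probability tending to 1 as $r\to0$. If $p\ge2$, then for an open and dense set of cross-sections of the box the saddle point attracts an open set, provided the valley through it is flat enough and the initial box is small. For every indefinite inertia with $p\ge2$ we construct open sets of problems, in sufficiently many variables, for which a small initial box leads back to the saddle point from all but an arbitrarily small fraction of the nearby starting points.

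*Key words:* Minimax, Linear Programming, Trust Regions, Saddle Points, Inertia.

## 1. Introduction

Let $f_1,\dots,f_m$ be twice continuously differentiable on $R^n$. We study the minimization of

$$F(x)=\max_{1\le j\le m}f_j(x) \tag{1}$$

by the method of Madsen [6], which minimizes the linearized problem over a box and adjusts the box according to the outcome. This method is stage 1 of the algorithm of Hald and Madsen [4].

Theorem 1 of [4] says that the limit of a convergent run is a stationary point. Under the Haar condition such a point is a strict local minimum. Otherwise a smooth valley may pass through it, and $F$ may have a saddle point along the valley. Stage 2 solves the equations of stationarity, which hold at saddle points too. It is therefore natural to ask whether stage 1, being a descent method, keeps away from such points.

The known theory suggests that it does. Gradient descent with a small constant step avoids strict saddle points from almost every starting point (Lee et al. [5]). Muşat and Boumal have extended this to varying steps [8] and to a line search whose step eventually becomes constant [7]. The closest result is that of Davis and Drusvyatskiy [2], who prove local avoidance for a relaxed proximal linear method. For (1), that method uses the same linearization as stage 1, with a quadratic penalty in place of the box.

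Examples of attraction are also known. The one in [2] has no smooth valley and disappears when a small linear function is added. The trust-region example of Rieussec and Bastin [11] uses a model Hessian chosen to point at the saddle. Other differences between Euclidean and non-Euclidean descent are studied in [12].

We consider saddle points with none of these defects: the active functions are strongly active in the sense of [4], and the Hessian along the valley is nonsingular. Let $p$ be the number of its positive eigenvalues. There is a sharp change between $p=1$ and $p=2$.

* If $p\le1$ and the active gradients are in general position, the probability of escape tends to 1 as the starting point approaches the saddle point, with the initial box shrinking in proportion (Theorem 1). This covers all saddle points in valleys of dimension one or two.
* If $p\ge2$, attraction occurs for an open and dense set of shapes of the section that the valley cuts from the box, provided the valley is flat enough and the initial box is small (Theorem 2). The number and size of the negative eigenvalues are not restricted.
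* For every indefinite inertia with $p\ge2$, the probability of attraction from a nearby random point can be arbitrarily close to 1 (Theorem 3). This holds for all small initial boxes and on an open set of problems, whose number of variables may be large.

Thus even the usual remedy, a small random displacement followed by a restart, can fail nearly every time. Measuring attraction by the local density of the basin is an idea from dynamical systems, see [10].

## 2. Details of the iteration

Throughout, $\|\cdot\|$ is the maximum norm, and distances are measured in it.

### 2.1. The stage 1 iteration

A *state* is a pair $(x_k,\Lambda_k)$. The step $h_k$ minimizes

$$\bar F(x_k,h)=\max_j\{f_j(x_k)+f_j'(x_k)^Th\}\quad\text{subject to}\quad\|h\|\le\Lambda_k. \tag{2}$$

As in [4, Lemma 2], a solution of largest norm is taken. Remaining ties may be broken in any way, so one state may start several *runs*. Put

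$$\rho_k=\frac{F(x_k)-F(x_k+h_k)}{F(x_k)-\bar F(x_k,h_k)}.$$

If the denominator vanishes, then $x_k$ is stationary and we put $\rho_k=0$. The step is accepted, $x_{k+1}=x_k+h_k$, if $\rho_k>0$. Otherwise $x_{k+1}=x_k$.

In [4] the new radius is $\frac12$, 1 or 2 times $\|h_k\|$, depending on the success of the step. We measure success in the customary way [1]:

$$\Lambda_{k+1}=\begin{cases}\frac12\|h_k\|,&\rho_k\le\eta_1,\\ \|h_k\|,&\eta_1<\rho_k<\eta_2,\\ 2\|h_k\|,&\rho_k\ge\eta_2.\end{cases} \tag{3}$$

The constants are arbitrary subject to $0<\eta_1\le\frac12$ and $\eta_1<\eta_2<1$.

### 2.2. Saddle points

Let $x^*$ be a stationary point with active functions $f_1,\dots,f_s$, and put $a_j=f_j'(x^*)$. We assume that $x^*$ is *non-degenerate*: the convex hull of the $a_j$ contains 0, but this fails if any one of them is omitted. By [4, Proposition 1], the vectors $(1,a_j)$ are then linearly independent, and there are unique $\lambda_j>0$ with $\sum\lambda_j=1$ and $\sum\lambda_ja_j=0$.

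The tangent space of the valley $f_1=\dots=f_s$ is

$$T=\{h\mid a_j^Th=0,\ j=1,\dots,s\},\qquad d=\dim T=n+1-s.$$

Define

$$L=\sum\lambda_jf_j,\qquad W=L''(x^*),\qquad\langle y,w\rangle=y^TWw,\qquad q(y)=\tfrac12\langle y,y\rangle.$$

We call $x^*$ a *saddle point* if the restriction of $q$ to $T$ is nonsingular and has a negative eigenvalue. It is then not a local minimum. The number of positive eigenvalues of this restriction is $p$. Note that $\langle\cdot,\cdot\rangle$ is not positive definite.

The *section* of the box is $B=\{w\in T\mid\|w\|\le1\}$, and we write

$$S(y)=\{w\in B\mid w\text{ maximizes }\langle y,\cdot\rangle\text{ over }B\}.$$

The curvature of the valley is measured by

$$\mu(w)=\max_{j\le s}\tfrac12w^Tf_j''(x^*)w-q(w)\ge0,\qquad\omega=\max_{w\in B}\mu(w).$$

From now on $x^*=0$ and $F(0)=0$. The inactive functions play no part when $x$ and $h$ are small. Let $c(x)=(f_j(x)-L(x))_{j\le s}$, $J=c'$ and $\pi(z)=\max_jz_j$. Then

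$$F(x)=L(x)+\pi(c(x)),\qquad\bar F(x,h)=L(x)+L'(x)^Th+\pi(c(x)+J(x)h). \tag{4}$$

The values of $c$ lie in $Y=\{z\mid\sum\lambda_jz_j=0\}$, and $\pi(z)\ge\kappa\|z\|$ on $Y$ for some $\kappa>0$. Since $J(0)$ has kernel $T$ and range $Y$, the maps $J(x)$ have bounded right inverses $R(x)$ on $Y$ for small $x$. Finally,

$$|F(x+h)-\bar F(x,h)|\le C_0\|h\|^2. \tag{5}$$

A *$\delta$-perturbation* is a problem whose functions are within $\delta^2$ of the $f_j$ in the $C^2$ norm on a fixed neighbourhood of 0, and for which 0 is stationary with value 0 and the same active set. At a saddle point the system $\sum\lambda_jf_j'=0$, $\sum\lambda_j=1$, $f_1=\dots=f_s$ has a nonsingular Jacobian. By the implicit function theorem, every problem sufficiently close to the given one in $C^2$ therefore becomes a $\delta$-perturbation after a translation and the subtraction of a constant.

### 2.3. The step near a saddle point

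The following lemma is an identification result of the kind found in [4, Lemma 2] and [9]. It concerns sequences, whose index we suppress. The problem may be fixed, or may vary through $\delta$-perturbations with $\delta\to0$. In the latter case $F,L,c,J$ refer to the varying problem and $T,W,B,\mu$ to the limit, and the constants above can be chosen uniformly.

**Lemma 1.** *Let $r\to0$, $x/r\to y$ and $\Lambda/r\to t$, where $\operatorname{dist}(y,T)<t$. Let $h$ be the step at $(x,\Lambda)$. Then eventually*

$$c(x)+J(x)h=0,\qquad\|h\|=\Lambda. \tag{6}$$

*If positive multiples of $L'(x)$ converge to $g$, then every limit point of $h/r$ minimizes $g^Tu$ over*

$$P(y,t)=\{u\mid y+u\in T,\ \|u\|\le t\}.$$

*In particular this holds with $g=Wy$.*

**Proof.** For $u\in P(y,t)$ we have $c(x)+rJ(x)u=o(r)$. Hence

$$h_u=ru-R(x)\big(c(x)+rJ(x)u\big)=ru+o(r)$$

solves the linear equation in (6). Fix such a $u$ with $\|u\|<t$. Then eventually $\|h_u\|\le(1-\gamma)\Lambda$ for a fixed $\gamma>0$.

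Put $z=c(x)+J(x)h$, $b=\|R(x)z\|$ and $\tau=b/(b+\gamma\Lambda)$. The vector

$$h'=(1-\tau)(h-R(x)z)+\tau h_u$$

solves the linear equation and satisfies $\|h'\|\le\Lambda$ and $\|h'-h\|\le(1+2/\gamma)b$. By (4),

$$\bar F(x,h')-\bar F(x,h)\le\big(O(\|L'(x)\|)-\kappa\big)\|z\|.$$

Since $L'(x)\to0$ and $h$ is optimal, eventually $z=0$.

The solutions of (2) are therefore the minimizers of $L'(x)^Th$ over the intersection of the box with an affine space of dimension $d\ge1$. One of them has norm $\Lambda$, which gives (6). The last assertion follows by comparing $h$ with $h_u$, because the points with $\|u\|<t$ are dense in $P(y,t)$. This proves Lemma 1.

Suppose in addition that $y\in T$. Along a subsequence we then have $h/r\to-tw$ with $w\in S(y)$, and Taylor's formula gives

$$\begin{aligned}
F(x)&=r^2q(y)+\pi(c(x))+o(r^2),\\
F(x)-\bar F(x,h)&=r^2t\langle y,w\rangle+\pi(c(x))+o(r^2),\\
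F(x+h)&=r^2q(y-tw)+\pi(c(x+h))+o(r^2),\\
\pi(c(x+h))&=r^2t^2\mu(w)+o(r^2).
\end{aligned} \tag{7}$$

## 3. Convergence properties

### 3.1. At most one positive eigenvalue

When $p\le1$ there is a quantity that no step can reduce, whatever the shape of $B$. If $p=1$, let $v$ maximize $q$ over $B$. If $p=0$, let $v=0$. Every $y\in T$ can be written as $y=\alpha v+z(y)$ with $\langle z(y),v\rangle=0$. The map $z$ is linear, and $q$ is negative definite on its range. Its kernel $Rv$ is a proper subspace of $T$.

**Proposition 1.** *If $p\le1$, $y\in T$, $w\in S(y)$ and $t\ge0$, then $-q(z(y-tw))\ge-q(z(y))$.*

**Proof.** The optimality of $v$ and the symmetry of $B$ give $|\langle v,w\rangle|\le\langle v,v\rangle$. Since $\pm v\in B$,

$$\langle y,w\rangle\ge|\alpha|\langle v,v\rangle\ge\alpha\langle v,w\rangle.$$

Hence $\langle z(y),z(w)\rangle=\langle z(y),w\rangle\ge0$. In the identity

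$$-q(z(y-tw))=-q(z(y))+t\langle z(y),z(w)\rangle-t^2q(z(w))$$

the last two terms are thus non-negative. This proves Proposition 1.

We must also follow the run before it reaches the valley. The active gradients are said to be in *general position* if every square submatrix of $(a_1,\dots,a_s)$ of order at most $s-1$ is nonsingular. This is a generic condition, and it is empty for $s=1$. Put $\psi(y)=\max_{j\le s}a_j^Ty$. This function is invariant under translations in $T$, vanishes on $T$, and is at least a positive multiple of $\operatorname{dist}(y,T)$.

**Lemma 2.** *Assume general position, and let $0<t\le\operatorname{dist}(y,T)$. Then $\psi(y+u)$ has a unique minimizer subject to $\|u\|\le t$. It satisfies $\|u\|=t$ and $\psi(y+u)<\psi(y)$.*

**Proof.** A move towards $T$ reduces $\psi$. A minimizer with $\|u\|<t$ would minimize the convex function $\psi(y+\cdot)$ globally, so $y+u\in T$, which is impossible. It remains to prove uniqueness.

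We claim that there are an index set $A$ and a vector $g\ne0$ in the span of $\{a_j\mid j\in A\}$ such that every minimizer $u$ minimizes $g^Tu$ over the box, and $a_j^T(y+u)$ equals the optimal value for all $j\in A$. If the optimal value is positive, this is complementary slackness, with $A$ the support of a dual solution. If it is zero, take all indices and separate $T-y$ from the interior of the box. If $A$ contains all $s$ indices, one can be removed without changing the span. So we may assume $|A|\le s-1$.

By general position, $g$ has fewer than $|A|$ zero components. The difference of two minimizers is supported on these components and is orthogonal to $a_j$ for $j\in A$. By general position again it is zero. This proves Lemma 2.

**Theorem 1.** *Let $x^*$ be a saddle point with $p\le1$ and active gradients in general position. Fix $\theta>0$. Let $x_0$ be uniformly distributed in $\|x_0-x^*\|\le r$, and let $\Lambda_0=\theta r$. With probability tending to 1 as $r\to0$, every run from $(x_0,\Lambda_0)$ reaches a point where $F<F(x^*)$, and hence does not converge to $x^*$.*

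**Proof.** Let $E_r$ be the set of $y$ in the unit cube for which some run from $(ry,\theta r)$ has $F(x_k)\ge0$ for all $k$. The closures of $\bigcup_{r\le\delta}E_r$ decrease, as $\delta\to0$, to a compact set $Z$. It suffices to prove that $Z$ has measure zero.

Let $y_0\in Z$, and take a corresponding sequence of runs with $r\to0$. Since $\Lambda_k\le2^k\theta r$, a diagonal argument allows us to assume that for each $k$

$$x_k/r\to y_k,\qquad\Lambda_k/r\to t_k,\qquad h_k/r\to u_k,$$

and that the acceptance decision and the case of (3) at iteration $k$ are eventually constant.

*Motion in the valley.* We show that

$$y_l\in T\ \text{ and }\ t_l>0\quad\text{imply}\quad y_l\in Rv. \tag{8}$$

By Lemma 1 and induction, for all $k\ge l$ we have $y_k\in T$, $t_k>0$ and $u_k=-t_kw_k$ with $w_k\in S(y_k)$.

Suppose that $y_l\notin Rv$. By Proposition 1 the $y_k$ stay away from 0. As $q$ is nonsingular on $T$, there is a $\gamma>0$ with $\langle y_k,w_k\rangle\ge\gamma$ for all $k\ge l$. By (5) and (7), $\liminf\rho_k\ge1-C_0t_k/\gamma$. So the radius is not reduced when $t_k$ is below a fixed positive number, and therefore $t_*=\inf_{k\ge l}t_k>0$.

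It follows that infinitely many iterations have $\rho_k>\eta_1$. After the first of them $F=O(r^2)$, by (7). Each of them reduces $F$ by at least $r^2(\eta_1\gamma t_*-o(1))$. A fixed finite number of them thus makes $F$ negative for small $r$. This contradiction proves (8).

*Approach to the valley.* Suppose that $\operatorname{dist}(y_k,T)\ge t_k>0$. Since $\bar F(x_k,ru)/r\to\psi(y_k+u)$ uniformly on bounded sets, $u_k$ is the minimizer of Lemma 2. The predicted decrease is of exact order $r$, so $\rho_k\to1$ by (5). Hence

$$y_{k+1}=y_k+u_k,\qquad t_{k+1}=2t_k,\qquad\psi(y_{k+1})<\psi(y_k).$$

Consequently there is a first index $l$ with $\operatorname{dist}(y_l,T)<t_l$. The index $l$, the radius $t_l$, the vector $y_l-y_0$ and the polytope $P=P(y_l,t_l)$ depend only on the coset $y_0+T$. Fix this coset.

If $y_l\in T$, then (8) confines $y_0$ to a translate of $Rv$. Otherwise the predicted decrease at iteration $l$ is $r\psi(y_l)+o(r)$, and again $\rho_l\to1$. By Lemma 1, $y_{l+1}=y_l+u_l\in T$, where $u_l$ minimizes $\langle y_l,\cdot\rangle$ over $P$. Since $q$ is nonsingular on $T$, for almost every $y_0$ in the coset this minimizer is unique and is a vertex of $P$. For each of the finitely many vertices, (8) confines $y_0$ to a translate of $Rv$.

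Thus $Z$ meets every coset of $T$ in a null set, and Fubini's theorem completes the proof.

### 3.2. Traps

In this subsection $T$ is any space of dimension $d$ with a nonsingular quadratic form $q$. A *body* is a compact convex set $B=-B$ with non-empty interior in $T$, and $S(y)$ is defined as before.

A *trap* for $(q,B)$ is a non-empty compact set $K=-K\subset T$ such that, for all $y\in K$ and $w\in S(y)$,

$$q(w)<\langle y,w\rangle<2q(w), \tag{9}$$

$$2(y-w)\in\operatorname{int}K. \tag{10}$$

By (9), the step $-w$ decreases $q$, whereas $-tw$ increases $q$ for $t\ge2$. By (10), the accepted step leads into a copy of $K$ of half the size.

To construct traps we first find a periodic orbit in a plane on which $q$ is positive, and then make it stable by shaping the boundary of the body near finitely many points. Prescribing derivatives along an orbit by a small perturbation is the idea of Franks' lemma [3], and making their product vanish is known in control theory as deadbeat control. The difficulty here is that convexity allows corrections of one sign only. Proposition 1 shows that this cannot be overcome when $p\le1$.

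**Lemma 3.** *Let $v,e\in T$ satisfy $\langle v,v\rangle=\langle e,e\rangle=1$ and $\langle v,e\rangle=0$. There are non-empty compact sets $C$ and $K_+$, in arbitrarily small neighbourhoods of $v$ and $\frac23v$ respectively, with the following property. For every $y\in K_+$, the function $\langle y,\cdot\rangle$ has a unique maximizer $w(y)$ on $C$, and*

$$G(y)\equiv2(w(y)-y)\in\operatorname{int}K_+.$$

**Proof.** *A periodic orbit.* Let $N=4d$. Put $\xi_k=4^k$ for $k=1,\dots,N$, and read indices modulo $N$. Let $\zeta_k=\xi_k+\frac12\xi_{k+1}$. Then $\zeta_k=3\cdot4^k$ for $k<N$ and $\zeta_N=4^N+2$, so both sequences increase strictly on $1,\dots,N$. Hence there is a strictly convex differentiable function $\Phi$ with $\Phi'(\zeta_k)=\xi_k$. For small $\nu>0$ define

$$w_k=\big(1-\tfrac32\nu^2\Phi(\zeta_k)\big)v+\nu\zeta_ke,\qquad y_k=\sum_{i\ge0}(-\tfrac12)^iw_{k+i}.$$

Then

$$y_{k+1}=2(w_k-y_k),\qquad y_k=\big(\tfrac23+O(\nu^2)\big)v+\nu\xi_ke.$$

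For $j\ne k$ and small $\nu$,

$$\langle y_k,w_k-w_j\rangle=\nu^2\big[\Phi(\zeta_j)-\Phi(\zeta_k)-\Phi'(\zeta_k)(\zeta_j-\zeta_k)\big]+O(\nu^4)>0. \tag{11}$$

Moreover $y_k$ is a positive multiple of $v+\alpha_ke$, where $0<\alpha_1<\dots<\alpha_N$. Fix $\nu$ so small that these statements hold and the points lie in the prescribed neighbourhoods.

*The derivatives.* We shall find $b_k\in T$ with $\langle b_k,y_k\rangle=0$ such that the maps $M_kz=z-\langle b_k,z\rangle b_k$ satisfy

$$M_N\cdots M_1=0. \tag{12}$$

Observe that we can obtain $M_kz=z'$ whenever

$$\langle z'-z,y_k\rangle=0,\qquad\langle z'-z,z\rangle<0, \tag{13}$$

by taking $b_k=(z'-z)/\sqrt{-\langle z'-z,z\rangle}$.

We claim that any four consecutive maps among $M_1,\dots,M_N$ can be chosen so that their product annihilates a given $z\ne0$. At least one of the first two vectors $y_k$ of the block is not parallel to $z$. We use that index and the next two, and set $b_k=0$ for the remaining one. For simplicity call the three indices $1,2,3$. Put

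$$n_1=(\alpha_3-\alpha_2)(e-\alpha_1v),\quad n_2=(\alpha_3-\alpha_1)(e-\alpha_2v),\quad n_3=(\alpha_2-\alpha_1)(e-\alpha_3v).$$

Then $n_1+n_3=n_2$, $\langle n_i,y_i\rangle=0$, $\langle n_i,n_j\rangle>0$ and $\langle n_3,y_2\rangle\ne0$.

The form is nonsingular and $z$ is not parallel to $y_1$. So there are vectors $u$ arbitrarily close to $n_1$ with $\langle u,y_1\rangle=0$ and $\langle u,z\rangle\ne0$. By linearity we may replace $z$ by an arbitrarily small multiple for which $\langle u,z\rangle<0$.

Let $z_1=z+u$, and let $z_2$ be the multiple of $n_3$ with $\langle z_2-z_1,y_2\rangle=0$. As $z_1\to n_1$ we have $z_2\to-n_3$, and hence

$$\langle z_2-z_1,z_1\rangle\to-\langle n_2,n_1\rangle<0,\qquad\langle-z_2,z_2\rangle\to-\langle n_3,n_3\rangle<0.$$

When $z_1$ is close enough to $n_1$, the three moves $z\mapsto z_1\mapsto z_2\mapsto0$ therefore satisfy (13). This proves the claim.

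Divide $1,\dots,N$ into $d$ blocks of four. Choose each block to annihilate a non-zero vector in the range of the preceding product, as long as there is one. Each block lowers the rank, which gives (12).

*The sets.* Let $C$ be the union of the arcs

$$\Big\{w_k+\tau b_k-\frac{\tau^2y_k}{2\langle y_k,y_k\rangle}\ \Big|\ |\tau|\le\tau_0\Big\},\qquad k=1,\dots,N,$$

with $\tau_0$ small. For $y$ near $y_k$, (11) shows that $\langle y,\cdot\rangle$ attains its maximum over $C$ only on the $k$th arc. There it is a strictly concave function of $\tau$, with maximizer

$$\tau=\langle y,b_k\rangle\langle y_k,y_k\rangle/\langle y,y_k\rangle.$$

Thus $G$ is smooth near $y_k$, with $G(y_k)=y_{k+1}$ and $G'(y_k)=-2M_k$.

Starting from any norm on $T$, define the norms

$$|z|_k=\|z\|+\sum_{i\ge1}4^i\|M_{k+i-1}\cdots M_kz\|.$$

The sums are finite by (12), and $|2M_kz|_{k+1}\le\frac12|z|_k$. For small $\gamma>0$, $G$ therefore maps $\{y\mid|y-y_k|_k\le\gamma\}$ into the interior of the corresponding set about $y_{k+1}$. Let $K_+$ be the union of these $N$ sets. This proves Lemma 3.

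**Proposition 2.** *If $q$ is nonsingular and $p\ge2$, then the set $\mathcal B(q)$ of bodies which have a trap is open and dense in the Hausdorff metric. A trap for $B$ is also a trap for all bodies sufficiently close to $B$.*

**Proof.** Let $K$ be a trap for $B$. Suppose that $B_i\to B$, that $y_i\in K$, and that $w_i$ maximizes $\langle y_i,\cdot\rangle$ over $B_i$. Every limit point $(y,w)$ has $y\in K$ and $w\in S(y)$. Since (9) and (10) are open conditions, they hold at $(y_i,w_i)$ for large $i$. This proves openness and the last assertion.

Now let $B_0$ be any body, and let $v$ maximize $q$ over $B_0$. Multiplying $q$ by a positive number does not change the traps, so we may assume $\langle v,v\rangle=1$. Then $|\langle v,w\rangle|\le1$ on $B_0$. As $p\ge2$, there is a vector $e$ as in Lemma 3. For small $\gamma>0$ put

$$B=\operatorname{conv}\big((1-\gamma)B_0\cup C\cup-C\big),\qquad K=K_+\cup-K_+.$$

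If the neighbourhoods in Lemma 3 are small enough, depending on $\gamma$, then $S(y)=\{w(y)\}$ for $y\in K_+$. Hence (10) holds. So does (9), because $q(w)$ is close to $\frac12$ and $\langle y,w\rangle$ is close to $\frac23$. Since $B$ can be made arbitrarily close to $B_0$, the proposition is proved.

It follows that $\mathcal B(q)$ contains a dense set of polytopes. It also contains a dense set of smooth, strictly convex bodies, so traps do not depend on corners. If $q$ has a negative eigenvalue, however, it contains no ellipsoid. Indeed, in coordinates where $B$ is the Euclidean ball and $q$ is diagonal, the map $y\mapsto2(y-w)$ at least doubles the modulus of each coordinate belonging to a negative eigenvalue.

### 3.3. Convergence to the saddle point

We return to problem (1). Let $K$ be a trap for its section $B$. By compactness there is a $\beta>0$ such that both inequalities in (9) hold with a gap of at least $2\beta$.

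Given $\delta>0$, we say that a state $(x,\Lambda)$ is *trapped at scale $\sigma$* if $0<\sigma\le\delta^2$, $\operatorname{dist}(x/\sigma,K)\le\delta$, and one of the following holds:

(i) $\Lambda=\sigma$;

(ii) $\Lambda\in\{2\sigma,4\sigma,8\sigma\}$ and $\pi(c(x))\le\beta\sigma^2$.

**Lemma 4.** *If $\omega\le\beta/5$, then there is a $\delta>0$ such that, for the given problem and all its $\delta$-perturbations, every run from a trapped state converges R-linearly to the saddle point.*

**Proof.** We claim that for small $\delta$ a state of type (ii) is followed by $(x,\Lambda/2)$, and a state of type (i) is followed by a state trapped at scale $\sigma/2$. The scale is then halved at least once in every four iterations. Since $x=O(\sigma)$, this gives the lemma.

Suppose that the claim fails along a sequence $\delta\to0$. Apply Lemma 1 with $r=\sigma$. After passing to a subsequence, $x/\sigma\to y\in K$, the ratio $t=\Lambda/\sigma$ is constant, $\|h\|=\Lambda$, and $h/\sigma\to-tw$ with $w\in S(y)$.

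If $t\ge2$, then (7) gives

$$\frac{F(x+h)-F(x)}{\sigma^2}\ge t\big(tq(w)-\langle y,w\rangle\big)-\beta+o(1)>0.$$

So the step is rejected and the radius is halved.

If $t=1$, then the predicted decrease is positive, and

$$\frac{F(x+h)-F(x)}{\sigma^2}\le q(w)-\langle y,w\rangle+\omega+o(1)<0.$$

So the step is accepted. Put $x^+=x+h$ and $\sigma^+=\sigma/2$. The new radius is $\sigma^+$, $2\sigma^+$ or $4\sigma^+$, and

$$\pi(c(x^+))\le(4\omega+o(1))(\sigma^+)^2\le\beta(\sigma^+)^2.$$

In particular $c(x^+)=O(\sigma^2)$. The active gradients differ from the $a_j$ by $O(\delta^2)$, so $a_j^Tx^+=O(\sigma^2+\delta^2\sigma)$. Hence $x^+/\sigma^+$ is within $O(\delta^2)$ of $T$. It converges to $2(y-w)$, an interior point of $K$ relative to $T$, so eventually it is within $\delta$ of $K$.

In both cases the claim holds eventually, a contradiction. This proves Lemma 4.

**Theorem 2.** *Let $x^*$ be a saddle point with $p\ge2$ whose section $B$ belongs to the open and dense set $\mathcal B(q)$. There is an $\omega_0>0$, depending only on $B$ and the restriction of $q$ to $T$, such that the following holds if $\omega\le\omega_0$. For some $\delta>0$ and every $\Lambda_0\le\delta^2$, there is a cube of radius $\delta\Lambda_0$ in $R^n$ from which every run converges R-linearly to $x^*$. The same holds for the saddle points of all problems sufficiently close in $C^2$.*

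**Proof.** Take $\omega_0=\beta/5$, the number $\delta$ of Lemma 4, and any $y\in K$. If $\|x_0-\Lambda_0y\|\le\delta\Lambda_0$, then $(x_0,\Lambda_0)$ is trapped at scale $\Lambda_0$. This proves the theorem.

## 4. Examples

The traps of Lemma 3 are small, and one might expect them to be entered rarely. But $F$ grows linearly away from the valley. A starting point very close to $x^*$ can therefore accept a step much longer than its distance from $x^*$. On the scale of that step, the run arrives almost exactly at a vertex of $B$, and the randomness of the starting point is lost. We construct problems in which this vertex leads into a trap.

**Theorem 3.** *Let $d>p\ge2$ and $0<\epsilon<1$. For some $n$ there is a problem (1) with quadratic functions $f_j$, and a $\delta_0>0$, with the following property. The problem, and every problem sufficiently close to it in $C^2$, has a saddle point $x^*$ with valley dimension $d$ and $p$ positive eigenvalues. Whenever*

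$$0<\Lambda_0\le\delta_0,\qquad0<r\le\delta_0\Lambda_0,$$

*and $x_0$ is uniformly distributed in $\|x_0-x^*\|\le r$, then with probability at least $1-\epsilon$ every run from $(x_0,\Lambda_0)$ converges to $x^*$.*

**Proof.** *The section.* Take a nonsingular form on $R^d$ with $p$ positive eigenvalues, and take $v,e,C,K_+$ from Lemma 3. Choose $\bar y\in\operatorname{int}K_+$ and put

$$u=\tfrac35v+\tfrac45e,\qquad u_0=u-\tfrac14\bar y,\qquad g=2e-v.$$

As the neighbourhoods in Lemma 3 shrink, the products $\langle y,w\rangle$ tend to the values in Table 1.

Table 1. Limiting values of $\langle y,w\rangle$

| | $w\in C$ | $w=u$ | $w=u_0$ |
|---|---|---|---|
| $y=g$ | $-1$ | $1$ | $7/6$ |
| $y=u_0$ | $13/30$ | $9/10$ | $149/180$ |
| $y=u_0-\frac12u$ | $2/15$ | $2/5$ | $17/45$ |
| $y\in K_+$ | $2/3$ | $2/5$ | $13/45$ |

Let $B$ be the convex hull of $\pm C$, $\pm u$, $\pm u_0$ and a sufficiently small cube about 0. For small neighbourhoods the table gives

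$$S(g)=\{u_0\},\qquad S(u_0)=S(u_0-\tfrac12u)=\{u\},\qquad\tfrac34<\langle u_0,u\rangle<1. \tag{14}$$

Its last row shows that $K=K_+\cup-K_+$ is a trap. Now replace $C$ by a sufficiently dense finite subset. Then $B$ is a polytope, (14) still holds, and $K$ is still a trap by Proposition 2.

*The functions.* Write $B=\{y\mid\|Hy\|\le1\}$, where $H$ is an $n\times d$ matrix of rank $d$. Repeating a row if necessary, we have $n>d$. Identify $R^d$ with $T=\operatorname{range}H$ by means of $H$. Then $B$ is the section of the unit cube by $T$.

Let $s=n+1-d$, and let $a_1,\dots,a_s$ be the vertices of a simplex with centroid 0 in the Euclidean orthogonal complement of $T$. Let $\Pi$ be a linear projection onto $T$. Extend the form from $T$ to $R^n$ by

$$q(x)=q(\Pi x)+\Gamma\,(a_1^Tx)\,\langle g,\Pi x\rangle,$$

and define

$$f_j(x)=a_j^Tx+q(x),\qquad j=1,\dots,s.$$

The origin is a saddle point with the required inertia, with section $B$, and with $\omega=0$.

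Choose $\gamma>0$ so that $X=\{\xi\mid\|\xi\|\le1,\ |a_1^T\xi|\ge\gamma\}$ fills at least the fraction $1-\epsilon$ of the unit cube. For $w\in T$,

$$\langle\xi,w\rangle=\langle\Pi\xi+\Gamma(a_1^T\xi)g,\ w\rangle.$$

Since $B$ is a polytope, $S$ equals $\{u_0\}$ on a neighbourhood of $g$. We can therefore fix $\Gamma$ so large that

$$S(\xi)=\{u_0\}\ \text{ or }\ S(\xi)=\{-u_0\}\qquad\text{for every }\xi\in X. \tag{15}$$

We claim that, for small $\delta_0$, every run with $x_0\in rX$ converges to 0, for all $\delta_0$-perturbations and all $r,\Lambda_0$ as in the theorem. Otherwise there is a sequence of counterexamples with $\delta_0\to0$. Passing to subsequences when necessary, we assume $x_0/r\to\xi\in X$. Then $F(x_0)/r\to\psi(\xi)>0$.

*The first accepted step.* Put $\Lambda_*=\min(\Lambda_0,r^{2/3})$, so that $\Lambda_*/r\to\infty$. For any choice of radii $\Lambda\in[\Lambda_*/2,\Lambda_0]$, Lemma 1 applies to $(x_0,\Lambda)$ with scale $\Lambda$ and $y=0$. So eventually $\|h\|=\Lambda$ for all these radii, and a rejection halves the radius.

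If also $\Lambda\le\Lambda_*$, then $F(x_0+h)$ and $\bar F(x_0,h)$ are both $O(\Lambda^2)=o(r)$, and the step is accepted. Hence there is a first accepted step, and its radius $\sigma$ satisfies $\sigma\to0$ and $\sigma/r\to\infty$.

Since $L'(x_0)/r\to W\xi$, Lemma 1 and (15) show that the new point, divided by $\sigma$, tends to $u_0$ or $-u_0$. As $B$ and $K$ are symmetric, we may assume that it tends to $u_0$. The new radius is $t\sigma$ with $t\in\{\frac12,1,2\}$.

*Entry into the trap.* We now use $\sigma$ as the unit of length. Since $\omega=0$, (7) gives $\pi(c)=o(\sigma^2)$ after each accepted step. At a limit point $y$ with $S(y)=\{u\}$ and radius $t$, it follows that

$$\rho\to1-\frac{t}{2\langle y,u\rangle}.$$

By (14) there are the following possibilities.

* At $u_0$ with $t=2$, the step is rejected and $t$ becomes 1.
* At $u_0$ with $t=1$, the step is accepted and leads to $u_0-u$.
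* At $u_0$ with $t=\frac12$, the limit of $\rho$ exceeds $\frac23>\eta_1$. The step leads to $u_0-\frac12u$ with $t=\frac12$ or $t=1$.
* At $u_0-\frac12u$ we have $\frac14<\langle y,u\rangle<\frac12$. The step with $t=1$ is rejected. The step with $t=\frac12$ is accepted and leads to $u_0-u$.

In every case the run reaches a point $x$ with $x/\sigma\to u_0-u=-\frac14\bar y$ and $\pi(c(x))=o(\sigma^2)$. The radius there is $\frac14\sigma$, $\frac12\sigma$, $\sigma$ or $2\sigma$. Since $-\bar y\in K$, this state is eventually trapped at scale $\sigma/4$, for the fixed $\delta$ of Lemma 4. The run therefore converges to 0. This contradiction proves the claim and the theorem.

Because these examples form an open set, they include problems whose active gradients are in general position. For such a problem, with $\Lambda_0=\theta r$ and $\theta\ge1/\delta_0$, every hypothesis of Theorem 1 holds except $p\le1$, and for small $r$ the probability of escape is at most $\epsilon$. Theorem 3 also allows $\Lambda_0$ to stay fixed while $r\to0$.

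## 5. Conclusion

For saddle points in general position, the inertia of the reduced Hessian guarantees escape in the sense of Theorem 1 exactly when there is at most one positive eigenvalue. With two or more, and a sufficiently flat valley, attraction occurs for an open and dense set of sections (Theorem 2). It can affect nearly all nearby starting points and survive perturbation of the problem (Theorem 3). The avoidance theorem for the proximal linear method therefore does not carry over to the LP method.

The results concern stage 1 alone. The constructions give no useful bound on the number of variables, and the density in Proposition 2 is not asserted for a fixed $n$. Theorem 1 shows that the basin has vanishing relative volume when $\Lambda_0$ is proportional to $r$; we have not proved that it has measure zero.
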